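# Expectation Propagation with Log-Concave Sites: Uniqueness and Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation propagation (EP) is a standard method for approximating a posterior by a Gaussian. A conjecture of Csató, recorded by Rasmussen and Williams, states that it converges whenever the likelihood is log-concave. We show that the conjecture is false as stated: sequential EP can cycle on a zero-mean probit classification problem. We then prove a corrected form. For arbitrary one-dimensional log-concave sites, the EP free energy is strictly geodesically convex, and EP has exactly one fixed point. Damped EP, run on sites smoothed by a vanishing Gaussian noise, approaches this point in polynomially many iterations, with no smoothness assumption on the sites.

## 1 Introduction

Gaussian process classification, Bayesian generalised linear models and Gaussians truncated to polyhedra all lead to distributions of the form

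$$\pi(x)=\frac1Z\,\gamma(x)\prod_{i=1}^n p_i(a_i\cdot x),\qquad \gamma=\mathcal N(0,I_d).\tag{Posterior}$$

The factors $p_i$ are called *sites*. Expectation propagation [Minka, 2001] replaces each site by the exponential of a quadratic, and refits these quadratics by matching means and variances.

EP is often very accurate, but its updates do not descend a known objective. For general sites it can oscillate or have several fixed points. Its good behaviour on log-concave sites led Csató to conjecture that it always converges in that case [Rasmussen and Williams, 2006, §3.6]. To our knowledge, even uniqueness of the fixed point has remained open.

Our approach comes from a different problem. Pesme et al. [2025] study a recursion that computes proximal operators by calling a Gaussian denoiser at decreasing noise levels. Tweedie's formula reveals a convex objective behind the recursion. The heat equation describes how the solution moves with the noise level, and log-concavity is used to control the third derivative that appears.

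An EP update is also a call to a Gaussian denoiser. The new difficulty is that the noise level is itself an unknown, so convexity is needed jointly in the location and the scale.

**Our contribution: settling the convergence conjecture.** We find this joint convexity in the coordinates (mean, log-variance). We then follow the fixed point along the heat flow of the sites.

> For log-concave sites, EP has exactly one fixed point (Theorem 1). If the sites are bounded by 1, annealed damped EP reaches it to accuracy $\varepsilon$ in $\mathrm{poly}(n,\ln(1/Z),\ln(1/\varepsilon))$ iterations (Theorem 2). Plain sequential EP need not converge, even for probit sites (Theorem 3).

## 2 Related Works

Fixed points of EP are stationary points of a min–max free energy [Minka, 2001; Opper and Winther, 2005]. Double-loop methods reach such points [Heskes and Zoeter, 2002; Seeger and Nickisch, 2011], but their analyses give neither uniqueness nor a polynomial iteration bound. Seeger [2008] shows that log-concavity keeps the updates well defined.

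The closest convergence results concern restricted regimes. Dehaene and Barthelmé [2018] find a stable fixed point near the mode for smooth sites in the large-data limit. They also observe that parallel EP, like Newton's method, can oscillate from a poor initialisation. Fletcher et al. [2016] prove convergence for strongly convex problems with frozen variances, and local convergence in the MAP setting. Our results allow any sample size, non-smooth sites and moving variances. Our counterexample uses the standard sequential updates and the standard initialisation.

The Gaussian variational objective is convex in the mean and the Cholesky factor [Challis and Barber, 2013]. The site terms of EP are not convex in these variables, so we use the geodesics familiar from covariance estimation [Wiesel, 2012]. Our variance inequality follows the $L^2$ argument of Cordero-Erausquelin et al. [2004] and Hargé [2008], sharpened by a theorem of Klartag [2023].

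## 3 Main Result: Uniqueness of the Fixed Point

We first express EP through denoisers, then establish convexity, and finally deduce uniqueness. Throughout, $c,C>0$ are universal constants that may change from line to line.

### 3.1 From EP to One-Dimensional Denoising

**Assumption 1.** Each $p_i:\mathbb R\to[0,\infty)$ is log-concave, and $Z>0$.

After rescaling the sites and discarding unused directions, we may assume that $|a_i|=1$ and $d\le n$.

A *state* $\lambda$ is a family of quadratics $\lambda_i(z)=h_iz-\tau_iz^2/2$ with $\tau_i\ge0$. It defines the Gaussian
$$q_\lambda(x)\propto\gamma(x)\exp\sum_i\lambda_i(a_i\cdot x).$$
The *cavity* $\mathcal N(y_i,t_i)$ is the law of $a_i\cdot x$ when $\lambda_i$ is left out. The *tilted law* is proportional to $p_i\,\mathcal N(y_i,t_i)$. The update $T_i(\lambda)$ is the quadratic for which $e^{T_i(\lambda)}\mathcal N(y_i,t_i)$, once normalised, has the mean and variance of the tilted law.

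For a site $p$, put $U(t,y)=-\ln\mathbb E\,p(y+\sqrt t\,\xi)$ with $\xi\sim\mathcal N(0,1)$. Primes denote derivatives in $y$. Tweedie's formulas give the mean, variance and higher cumulants of the tilted law:
$$m=y-tU',\qquad v=t-t^2U'',\qquad \kappa_j=-t^jU^{(j)}\quad(j\ge3).\tag{1}$$
The new site parameters are therefore
$$\tau=\frac{U''}{1-tU''},\qquad h=\frac{yU''-U'}{1-tU''}.\tag{2}$$
Convolution preserves log-concavity, so $0\le U''<1/t$ and $\tau\ge0$. In particular, every solution of $T(\lambda)=\lambda$ with proper cavities is a state.

### 3.2 Convexity Properties of the Site Energy

Define the energy of a site by
$$\phi(m,\ell)=\sup_{y\in\mathbb R,\ t>0}\Big\{U(t,y)-\mathrm{KL}\big(\mathcal N(m,e^\ell)\,\|\,\mathcal N(y,t)\big)\Big\}.\tag{3}$$

**Proposition 1.** *Let $p$ be log-concave, and suppose that the interior $I$ of its support is nonempty. Then $\phi=+\infty$ for $m\notin I$. On $I\times\mathbb R$, the function $\phi$ is differentiable, jointly convex, and nondecreasing in $\ell$.*

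By (1), this amounts to an inequality between the second, third and fourth derivatives of $U$. It holds at every noise level, even when $p$ is an indicator function.

### 3.3 Existence and Uniqueness

The EP free energy is
$$G(\mu,\Sigma)=\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\gamma\big)+\sum_{i=1}^n\phi_i\big(a_i\cdot\mu,\ \ln a_i^\top\Sigma a_i\big).$$

**Theorem 1 (Unique fixed point).** *Under Assumption 1, $G$ is strictly convex, where finite, along every nonconstant path*
$$u\mapsto\big(\mu+ub,\ \Sigma^{1/2}e^{uB}\Sigma^{1/2}\big),\qquad B=B^\top.\tag{4}$$
*EP has exactly one fixed point $\lambda^\star$, and $q_{\lambda^\star}$ is the unique minimiser of $G$.*

**Sketch of proof.** The log-variance of each projection is convex along (4), so Proposition 1 makes each site term convex. The first term of $G$ is strictly convex and coercive. Finally, critical points of $G$ correspond one-to-one to fixed points.

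## 4 From a Unique Fixed Point to a Convergent Algorithm

We measure differences of states by
$$\|\delta\|^2=\sum_i\mathrm{Var}_{q_{\lambda^\star}}\big[\delta_i(a_i\cdot x)\big].$$
In this norm, damped EP has a basin of attraction whose size depends only on $n$.

**Proposition 2.** *Under Assumption 1, let $0<\alpha\le cn^{-4}$, and let $\lambda^0$ be a state with $\|\lambda^0-\lambda^\star\|\le cn^{-10}$. Then the iterates $\lambda^{k+1}=(1-\alpha)\lambda^k+\alpha T(\lambda^k)$ satisfy*
$$\|\lambda^k-\lambda^\star\|\le Cn^3(1-c\alpha n^{-2})^k\,\|\lambda^0-\lambda^\star\|.$$
*Moreover, $\|(I-DT(\lambda^\star))^{-1}\|\le Cn^5$.*

To reach this basin we anneal, as Pesme et al. do. Let $T^s$ be the EP map of the smoothed sites $p_i*\mathcal N(0,s)$. It is given by (2), with $U',U''$ evaluated at $(t+s,y)$, so it costs the same as $T$. Starting from $\lambda^0=0$, we iterate
$$\lambda^{k+1}=(1-\alpha)\lambda^k+\alpha\,T^{\sigma_k^2}(\lambda^k).\tag{Annealed EP}$$

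**Assumption 2.** Each site satisfies $p_i\le1$.

Bounded sites can always be normalised in this way without changing the iterates.

**Theorem 2 (Convergence of annealed EP).** *Under Assumptions 1 and 2, take any integer $N\ge Cn^{22}\ln(4n/Z)$, and set*
$$\alpha=\frac1N,\qquad \sigma_k^2=N\Big(1-\frac1N\Big)^{\lfloor k/N^2\rfloor}.$$
*Then, for all $k\ge N^4$,*
$$\|\lambda^k-\lambda^\star\|\le\exp\Big(-\frac{k}{8N^3}\Big).$$

**Comment on the bound.** The problem enters only through $n$ and $\ln(1/Z)$. No Lipschitz constant or condition number appears. We have not optimised the exponents, and the schedule is far slower than one would use in practice.

**Sketch of proof.** At high noise, the zero state lies in the basin given by Proposition 2. The heat equation yields a differential equation for the fixed point as a function of $s$, and convexity of $G$ bounds its right-hand side. Each decrease of the noise then moves the fixed point by a fraction of the basin's radius.

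## 5 A Probit Example on Which Plain EP Cycles

Plain EP starts from $\lambda=0$ and sweeps through the sites in a fixed order, setting $\lambda_i\leftarrow T_i(\lambda)$.

**Theorem 3 (Failure of the conjecture).** *There is a zero-mean Gaussian prior with finitely many probit observations on which plain EP does not converge.*

To construct it, let
$$M=\begin{pmatrix}1&-3&-6\\-3&10&22\\-6&22&53\end{pmatrix},\qquad \omega=\begin{pmatrix}-1\\2\\1\end{pmatrix},\qquad K=64M-I.$$
The leading minors of $M$ all equal 1 and $\operatorname{tr}M^{-1}=64$, so $K\succ0$. For a large integer $\beta$, set $D=\beta^3$. Take the prior
$$z_0\sim\mathcal N(0,1/D),\qquad (z_1,z_2,z_3)\mid z_0\sim\mathcal N(\beta z_0\,\omega,\ K).$$
Let $\Phi$ be the standard normal distribution function. The sites are $D$ copies of $\Phi(z_0)$, followed by $\Phi(z_1),\Phi(z_2),\Phi(z_3)$.

The first $D$ sites keep the mean of $z_0$ positive and bounded away from zero. Each of the last three then acts as a switch, with $\tau_i$ close to 0 or to 1. The set of active switches runs through
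$$\emptyset\to\{1\}\to\{1,2\}\to\{1,2,3\}\to\{2,3\}\to\{3\}\to\emptyset.\tag{5}$$
Similar cycles are known for pivoting methods in linear complementarity [Stickney and Watson, 1978].

## 6 Conclusion

For log-concave sites, EP solves a convex problem whose solution is unique. The usual sweep can fail to find it, while damping and annealing together succeed in polynomially many iterations.

We do not know whether damping alone suffices from every initial state. Our proofs also do not cover multivariate sites with full covariance matching.

## References

- E. Challis, D. Barber. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.
- D. Cordero-Erausquelin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.
- G. Dehaene, S. Barthelmé. Expectation propagation in the large data limit. *JRSS B*, 2018.
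- A. Fletcher, M. Sahraee-Ardakan, S. Rangan, P. Schniter. Expectation consistent approximate inference: generalizations and convergence. *ISIT*, 2016.
- G. Hargé. Reinforcement of an inequality due to Brascamp and Lieb. *J. Funct. Anal.*, 2008.
- T. Heskes, O. Zoeter. Expectation propagation for approximate inference in dynamic Bayesian networks. *UAI*, 2002.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.
- M. Opper, O. Winther. Expectation consistent approximate inference. *JMLR*, 2005.
- S. Pesme, G. Meanti, M. Arbel, J. Mairal. MAP estimation with denoisers: convergence rates and guarantees. *NeurIPS*, 2025.
- C. Rasmussen, C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
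- M. Seeger. Bayesian inference and optimal design for the sparse linear model. *JMLR*, 2008.
- M. Seeger, H. Nickisch. Fast convergent algorithms for expectation propagation approximate Bayesian inference. *AISTATS*, 2011.
- A. Stickney, L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. Oper. Res.*, 1978.
- A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, 2012.

---

**Organisation of the appendix.** Appendix A proves the statements of the main text. Appendix B bounds the motion of the fixed point with the noise level, which is needed for Theorem 2.

## A Proofs of Propositions 1–2 and Theorems 1–3

### A.1 Preliminary results

We use two published facts about a real random variable $X$ with log-concave density $e^{-W}$.

- **(F1)** If $X$ is centred with variance 1, then $\mathbb E|X|^j\le C_j$ for every $j$, and its density is at least $c$ on $[-c,c]$ [Lovász and Vempala, 2007, §5].
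- **(F2)** If $W-\theta x^2/2$ is convex with $\theta>0$, and $\mathrm{Var}X=v$, then $\mathbb E\,g'(X)^2\ge\sqrt{\theta/v}\;\mathrm{Var}\,g(X)$ for all smooth square-integrable $g$ [Klartag, 2023, Theorem 1.3].

**Lemma 1.** *Let $X$ be centred with variance 1, and let $W-\theta x^2/2$ be convex, where $\theta=1-w\in(0,1]$. Let $Q$ be the covariance matrix of $(X,(X^2-1)/\sqrt2)$. Then $cI\preceq Q\preceq CI$, and for a universal $\kappa\in(0,1/3]$,*
$$Q^{-1}\succeq(1-w+\kappa w^3)\,I.$$

*Proof.* The first claim follows from (F1). For the second, we first show that every quadratic $P$ satisfies, for any variance $v$,
$$\mathrm{Var}P\le\frac{(\mathbb EP')^2}{\theta}+\frac{\mathrm{Var}P'}{\theta+\sqrt{\theta/v}}.\tag{6}$$
Approximating the convex part of $W$ by mollified Moreau envelopes, we may assume that $W$ is smooth with $W''$ bounded.

Set $g(x)=e^{W(x)}\int_x^\infty(P-\mathbb EP)e^{-W}$. This function has polynomial growth and solves $W'g-g'=P-\mathbb EP$. Integration by parts and (F2) give
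$$\mathrm{Var}P=\mathbb E[P'g]=\mathbb E[W''g^2]+\mathbb E[g'^2]\ge\theta(\mathbb Eg)^2+\big(\theta+\sqrt{\theta/v}\big)\mathrm{Var}\,g.$$
Applying Cauchy–Schwarz to $\mathrm{Var}P=\mathbb EP'\,\mathbb Eg+\mathrm{Cov}(P',g)$ now proves (6).

Let $\Lambda$ be the top eigenvalue of $Q$, with unit eigenvector $(a,b)$. Inequality (6) and the triangle inequality give, respectively,
$$\theta\Lambda\le1-b^2\,\frac{1-\sqrt\theta}{1+\sqrt\theta}\le1-\frac{b^2w}4,\qquad \sqrt\Lambda\le1+C_0|b|.$$
If $C_0|b|\le w/4$, the second bound yields $\theta\Lambda\le e^{-w/2}\le1-w/4$. Otherwise the first yields $\theta\Lambda\le1-cw^3$. In both cases $1/\Lambda-\theta=(1-\theta\Lambda)/\Lambda\ge\kappa w^3$. ∎

### A.2 Proof of Proposition 1

Let $A(\eta,\theta)=\ln\int p(z)e^{\eta z-\theta z^2/2}dz$ for $\theta\ge0$, and let $A=+\infty$ for $\theta<0$. This function is lower semicontinuous, convex, and strictly convex where finite. Substituting $(\eta,\theta)=(y/t,1/t)$ in (3) gives
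$$\phi(m,\ell)=A^*(m,m^2+e^\ell)+\frac\ell2+\frac12\ln(2\pi e),\tag{7}$$
where
$$A^*(m,m_2)=\sup_{\eta,\theta}\{\eta m-\theta m_2/2-A(\eta,\theta)\}.$$
Allowing $\theta=0$ does not change the supremum, by monotone convergence. If $m\notin I$, taking $\theta=1$ and $\eta\to\pm\infty$ shows that $\phi=+\infty$.

**Differentiability.** Let $m\in I$ and $m_2>m^2$. Let $\rho$ be the uniform density on a small interval centred at $m$. Jensen's inequality gives $A^*(m,m_2)\le\mathbb E_\rho\ln(\rho/p)<\infty$.

Hence $A^*$ has subgradients on this open set. They correspond to the maximisers $(\eta,\theta)$, which are unique by strict convexity. So $\phi$ is differentiable, with
$$\partial_m\phi=\eta-\theta m,\qquad \partial_\ell\phi=\tfrac12(1-\theta e^\ell).\tag{8}$$
A pair with $\theta>0$ is the maximiser exactly when its tilted law has mean $m$ and variance $e^\ell$. In that case $e^\ell\le1/\theta$ by (1). Thus $\partial_\ell\phi\ge0$ everywhere.

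**Convexity.** Suppose first that the maximiser at $(m,\ell)$ has $\theta>0$. After an affine change of $z$, we may assume that $(m,\ell)=(0,0)$. The function $A^*$ is smooth near $(0,1)$, and its Hessian there is the inverse covariance of $(X,X^2)$ under the tilted law. With $e=(a,b/\sqrt2)$, the chain rule gives
$$\frac{d^2}{du^2}\phi(ua,ub)\Big|_{u=0}=e^\top Q^{-1}e-\frac\theta2(2a^2+b^2)=e^\top(Q^{-1}-\theta I)\,e.$$
This is nonnegative by Lemma 1.

If instead $\theta=0$, freezing the maximiser in (7) gives an affine function that touches $\phi$ from below.

So at every point, $\phi$ is touched from below by a $C^2$ function whose Hessian at that point is positive semidefinite. If $\phi$ were not convex on some segment, adding an affine function and a small $\varepsilon u^2$ would create an interior local maximum. This contradicts the touching property. ∎

We record one more bound. For any density $\rho$ with mean $m$ and variance $v$, the Gibbs variational principle gives
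$$\phi(m,\ln v)\le\mathbb E_\rho[-\ln p]+\mathrm{KL}\big(\rho\,\|\,\mathcal N(m,v)\big),\tag{9}$$
with equality when $\rho$ is a tilted law.

### A.3 Proof of Theorem 1

**Convexity.** Write $(\mu_u,\Sigma_u)$ for the path (4). The function $a_i^\top\Sigma_ua_i$ is a nonnegative combination of exponentials, so its logarithm is convex. By Proposition 1, each site term is convex in $u$. The remaining term is
$$\tfrac12\big(|\mu_u|^2+\operatorname{tr}\Sigma_u-d-\ln\det\Sigma_u\big).$$
Here $\ln\det\Sigma_u$ is affine and $|\mu_u|^2+\operatorname{tr}\Sigma_u$ is strictly convex. Any two points are joined by such a path, so $G$ has at most one critical point.

**Existence of a minimiser.** By log-concavity, $p_i(z)\le e^{b_iz+b_i'}$ for some $b_i,b_i'$. Choosing $t=e^\ell$ and $y=m-b_it$ in (3) gives $\phi_i(m,\ell)\ge-b_im-b_i'$. Each $\phi_i$ is also lower semicontinuous, so the sublevel sets of $G$ are compact.

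Since $Z>0$, some $\mu$ has $a_i\cdot\mu\in I_i$ for all $i$. Hence $G$ is finite somewhere and has a minimiser. This is a critical point, because the domain of $G$ is open.

**Critical points are fixed points.** Take $(\mu,\Sigma)$ in the domain. Let $m_i=a_i\cdot\mu$ and $v_i=a_i^\top\Sigma a_i$, and let $(\eta_i,\theta_i)$ be the maximisers in (7). Define a state by
$$h_i=m_i/v_i-\eta_i,\qquad \tau_i=1/v_i-\theta_i\ge0.\tag{10}$$
By (8), the equation $\nabla G=0$ is equivalent to
$$\Sigma^{-1}=I+\sum_i\tau_ia_ia_i^\top,\qquad \Sigma^{-1}\mu=\sum_ih_ia_i,$$
that is, to $\mathcal N(\mu,\Sigma)=q_\lambda$. In that case $(\eta_i,\theta_i)$ are the natural parameters of the cavity, so $\theta_i>0$. The tilted law then has moments $(m_i,v_i)$, and $\lambda$ is a fixed point.

Conversely, at a fixed point each cavity is the maximiser in (7). So the state is given by (10), and $q_\lambda$ is a critical point of $G$. ∎

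### A.4 Proof of Proposition 2

Choose coordinates in which $q_{\lambda^\star}$ is the standard Gaussian. The standardised argument of site $i$ is then $\xi_i=e_i\cdot x$, with $|e_i|=1$. Put $w_i=\tau_i^\star v_i$. The equation for $\Sigma^{-1}$ in A.3 gives
$$\sum_iw_i\,e_ie_i^\top\preceq I.\tag{11}$$

Let $\mathcal H$ be the space of quadratics $g=b\cdot x+x^\top Bx$ modulo constants, with $|g|^2=\mathrm{Var}\,g=|b|^2+2\|B\|_F^2$. Let $P_i$ be the orthogonal projection onto the plane $\mathcal H_i$ with orthonormal basis $\xi_i,(\xi_i^2-1)/\sqrt2$. Let $Q_i$ be the covariance of this basis under the tilted law. Lemma 1 applies to $Q_i$ with $w=w_i$.

**Step 1: linearisation.** Let $\lambda^\star+\delta$ be a state, put $g=\sum_{j\ne i}\delta_j$, and suppose that $|g|\le c$. We claim that
$$T_i(\lambda^\star+\delta)-\lambda_i^\star=(Q_i-I)P_ig+O(|g|^2),\tag{12}$$
with a universal constant.

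The cavity is multiplied by $e^\chi$, where $\chi=\ln\mathbb E[e^g\mid\xi_i]$. Take $e_i$ as the first coordinate, and let $\perp$ index the others. Gaussian integration gives, modulo constants,
$$\chi(\xi)=b_1\xi+B_{11}\xi^2+\tfrac12(b_\perp+2B_{\perp1}\xi)^\top(I-2B_{\perp\perp})^{-1}(b_\perp+2B_{\perp1}\xi).$$
Thus $\chi=P_ig+O(|g|^2)$.

For $u\in[0,1]$, let $\mathcal M(u)$ be the mean of the basis of $\mathcal H_i$ under the tilted law reweighted by $e^{u\chi}$. These laws are log-concave, because the cavity precision is positive at both ends of the segment. We have $\mathcal M(0)=0$ and $\mathcal M'(0)=Q_i\chi$.

As long as $|\mathcal M|\le1/4$, (F1) gives $|\mathcal M'|\le C|\chi|$ and $|\mathcal M''|\le C|\chi|^2$. For small $c$ this holds on all of $[0,1]$, so $\mathcal M(1)=Q_i\chi+O(|\chi|^2)$.

The Gaussian with moment vector $\mathcal M$ has log-density $\mathcal M+O(|\mathcal M|^2)$ relative to $\mathcal N(0,1)$, in the same basis. Subtracting the change $\chi$ of the cavity proves (12).

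Now let $Q=\bigoplus_iQ_i$, $R=Q-I$ and $E\delta=\sum_i\delta_i\in\mathcal H$, so that $\|E\|^2\le n$. For $\|\delta\|\le c/\sqrt n$, (12) gives
$$\mathcal A:=I-DT(\lambda^\star)=Q-RE^*E,$$
$$\|T(\lambda^\star+\delta)-\lambda^\star-DT(\lambda^\star)\delta\|\le Cn^{3/2}\|\delta\|^2.\tag{13}$$

**Step 2: a spectral gap.** For a unit vector $e$, put $\beta_i=(e\cdot e_i)^2\le1$ and $V=\sum_iw_i\beta_i$. Then $V\le1$ by (11), and $\sum_iw_i^3\beta_i\ge V^3/n^2$. Since $\kappa\le1/3$,
$$\sum_i(w_i-\kappa w_i^3)\beta_i\le V-\kappa V^3/n^2\le1-\kappa/n^2.$$
We also have $|P_ig|^2\le(b\cdot e_i)^2+2|Be_i|^2$. Writing $R_+$ for the positive part of $R$, Lemma 1 therefore yields
$$EQ^{-1}R_+E^*\preceq\sum_i(w_i-\kappa w_i^3)P_i\preceq(1-\kappa/n^2)\,I.\tag{14}$$

**Step 3: a contracting norm.** Obtain $\tilde R$ from $R$ by replacing every eigenvalue in $(-\epsilon,\epsilon)$ by $-\epsilon$, and put $S=|\tilde R|^{1/2}$. This operator commutes with $Q$. Split a vector as $\zeta=\zeta_++\zeta_-$ according to the sign of $\tilde R$. By (14),
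$$\big\langle\zeta,\ S^{-1}(Q-\tilde RE^*E)S\zeta\big\rangle=\langle\zeta,Q\zeta\rangle-|ES\zeta_+|^2+|ES\zeta_-|^2\ge\frac\kappa{n^2}\langle\zeta,Q\zeta\rangle.$$
Replacing $\tilde R$ by $R$ in the parenthesis changes this operator by at most $Cn\sqrt\epsilon$.

Take $\sqrt\epsilon$ to be a small multiple of $n^{-3}$, and set $\|\delta\|_*=\|S^{-1}\delta\|$. Then
$$\langle\delta,\mathcal A\delta\rangle_*\ge cn^{-2}\|\delta\|_*^2,\qquad \|\mathcal A\|_*\le Cn,\qquad c\|\delta\|\le\|\delta\|_*\le Cn^3\|\delta\|.$$
It follows that $\|\mathcal A^{-1}\|\le Cn^5$, and that $\|I-\alpha\mathcal A\|_*\le1-c\alpha n^{-2}$ for $\alpha\le cn^{-4}$.

In the new norm, the remainder in (13) is at most $Cn^{9/2}\|\delta\|_*^2$. It costs at most half of the contraction on the ball $\|\delta\|_*\le cn^{-13/2}$. This ball contains $\lambda^0-\lambda^\star$, and the result follows by induction. ∎

### A.5 Proof of Theorem 2

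We use the notation and the results of Appendix B. Let $\rho=cn^{-10}$ be at most the radius in Proposition 2. By (17), we can choose $c$ so that the norms $\|\cdot\|_s$ change by at most a factor 2 along any arc of the path $s\mapsto\lambda_s^\star$ of length at most $\rho$.

For a large enough constant in the theorem, we have $N\ge C_1n^{22}L_N$, with $C_1$ as large as we wish. Put $s_j=N(1-1/N)^j$ and
$$\epsilon_j=\|\lambda^{jN^2}-\lambda^\star_{s_j}\|_{s_j},\qquad \Delta_j=\int_{s_{j+1}}^{s_j}\|\dot\lambda_s^\star\|_s\,ds.$$
Proposition 3 gives $\epsilon_0\le\rho$ and $\Delta_j\le Cn^6\sqrt{L_N}/N\le\rho/4$.

Suppose that $\epsilon_j\le\rho$. Proposition 2, applied to the smoothed sites, shows that the next $N^2$ iterations multiply the error by at most $Cn^3e^{-cN/n^2}\le1/4$. Hence
$$\epsilon_{j+1}\le\epsilon_j/2+2\Delta_j\le\rho.\tag{15}$$

By Proposition 3 again, the arc from $0$ to $s_j$ has length at most $2\Xi\sqrt{s_j}$, where $\Xi=e^{CnL_N}$. Since $\sqrt{s_{j+1}/s_j}\ge3/4$, induction in (15) gives $\epsilon_j\le16\,\Xi\sqrt{s_j}$.

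Finally, let $k\ge N^4$ and $j=\lfloor k/N^2\rfloor$. Then $\sqrt{s_j}\le\sqrt N\,e^{-k/(4N^3)}$, and the remaining arc has length below $\rho$. Using Proposition 2 once more,
$$\|\lambda^k-\lambda^\star\|\le Cn^3\,\Xi\sqrt N\,e^{-k/(4N^3)}\le e^{-k/(8N^3)},$$
because $Cn^3\Xi\sqrt N\le e^{N/8}$. ∎

### A.6 Proof of Theorem 3

**The probit update.** Let $\psi=\Phi'/\Phi$ and $u=y/\sqrt{1+t}$. Here $U=-\ln\Phi(u)$, so (2) becomes
$$\tau=\frac{-\psi'(u)}{1+t(1+\psi'(u))},\qquad h=\frac{\sqrt{1+t}\,\big(\psi(u)-u\psi'(u)\big)}{1+t(1+\psi'(u))}.$$
We have $\psi'=-\psi(u+\psi)\in(-1,0)$ and
$$\psi-u\psi'=\psi\,\frac{\mathbb E(u+\xi)_+^2}{\Phi(u)}>0.$$
As $u\to+\infty$, $(h,\tau)\to(0,0)$. As $u\to-\infty$, the expansion $\psi=-u-1/u+O(|u|^{-3})$ gives $(h,\tau)\to(0,1)$. Both limits are uniform for bounded $t$.

All prior variances are bounded independently of $\beta$, and hence so are all cavity variances. Thus $0\le h\le C$ and $0\le\tau\le1$ for every site at all times.

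**The first $D$ sites.** After $z_1,z_2,z_3$ are integrated out, the last three sites multiply the law of $z_0$ by $\exp(h'z_0-\tau'z_0^2/2)$, with $|h'|\le C\beta$ and $\tau'\ge0$. So each of the first $D$ sites has cavity mean
$$\frac{h'+\sum h_j}{D+\tau'+\sum\tau_j},$$
where the sums run over the other $D-1$. This is bounded by a universal constant. Consequently each of these sites has $h\ge c$ from its first update onwards.

Whenever one of the last three sites is updated, the prior and the first $D$ sites therefore give $z_0$ a mean $\bar m\in[c,C]$ and a variance at most $1/D$. They give $(z_1,z_2,z_3)$ the law $\mathcal N(\beta\bar m\,\omega,\ K+O(1/\beta))$.

**The last three sites.** Consider updating $i\in\{1,2,3\}$. Among the other two sites, suppose that those in a set $J$ are within $\epsilon$ of $(0,1)$ and the rest are within $\epsilon$ of $(0,0)$. Since $K+I=64M$, Gaussian conditioning gives the cavity mean
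$$y_i=\beta\bar m\,\big(r_i(J)+O(\epsilon+1/\beta)\big),\qquad r_i(J)=\omega_i-M_{iJ}M_{JJ}^{-1}\omega_J.$$
Direct calculation gives:

| $i$ | 1 | 2 | 3 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|
| $J$ | $\emptyset$ | $\{1\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{3\}$ | $\emptyset$ |
| $r_i(J)$ | $-1$ | $-1$ | $-1$ | $1/23$ | $84/53$ | $1$ |

Fix $\epsilon$ small, and then take $\beta$ large. A negative entry sends site $i$ within $\epsilon$ of $(0,1)$, and a positive entry sends it within $\epsilon$ of $(0,0)$. By induction from the zero state, the iterates follow (5) forever. In particular, $\tau_1,\tau_2,\tau_3$ are at least $1-\epsilon$ after odd sweeps and at most $\epsilon$ after even sweeps. ∎

## B Controlling $s\mapsto\lambda_s^\star$

Assumptions 1 and 2 hold throughout this appendix. Let $\lambda_s^\star$ be the unique fixed point of $T^s$, and let $\|\cdot\|_s$ be the associated norm. Write $v_i$ for the marginal variances at this fixed point, and set
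$$f_i=\partial_m\phi_i=U_i'(t_i+s,y_i),\qquad L_s=\ln\frac{4n(1+s)}Z.$$
Here $\phi_i$ and $G$ refer to the smoothed sites, while $U_i$ and $Z$ refer to the original ones.

**Lemma 2 (Bounds on the fixed points).** *For $s>0$, we have $sf_i^2\le CnL_s$ and $|f_i|+1/v_i\le e^{CnL_s}$.*

*Proof.* We first construct a point of low energy. The set $\{x:\prod_ip_i(a_i\cdot x)\ge Z/2\}$ has Gaussian measure at least $Z/2$. Put $\varrho=Z/(4n)$, and consider the convex set of all $x$ such that
$$p_i\ge Z/2\ \text{ on }\ [a_i\cdot x-\varrho,\ a_i\cdot x+\varrho]\quad\text{for every }i.$$
Its measure is at least $Z/2-2n\varrho/\sqrt{2\pi}\ge Z/4$. By comparison with a half-space, it contains a point $\bar\mu$ with $|\bar\mu|^2\le2\ln(4/Z)$. On the corresponding intervals, the smoothed sites are at least $cZ\varrho/\sqrt{1+s}$.

Let $G_b$ denote $G$ with the first argument of each $\phi_i$ shifted by $b_i$. Apply (9) to uniform laws on intervals of length $\varrho$. Since $d\le n$,
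$$G_b\big(\bar\mu,\ \varrho^2I/12\big)\le CnL_s\qquad\text{whenever }\max_i|b_i|\le\varrho/2.\tag{16}$$
Each $\phi_i$ is nonnegative, as the choice $(y,t)=(m,e^\ell)$ in (3) shows. Thus every term of $G$ at its minimiser lies in $[0,CnL_s]$. We draw three consequences.

First, $\frac12(v_i-1-\ln v_i)$ is at most the KL term of $G$. This bounds $1/v_i$.

Second, $G_b$ is jointly convex along the paths (4) with $b$ moving linearly. At the minimiser and $b=0$, its only nonzero derivatives are $\partial_{b_i}G_b=f_i$. So (16) gives $|f_i|\le CnL_s/\varrho$.

Third, $U_i(s,\cdot)$ is nonnegative with second derivative at most $1/s$, so $sU_i'(s,\cdot)^2\le2U_i(s,\cdot)$. Under the tilted law, $f_i$ is the mean of $U_i'(s,\cdot)$. Jensen's inequality and the equality case of (9) give $sf_i^2\le2\phi_i\le CnL_s$. ∎

**Proposition 3 (Speed of the solution path).** *The path $s\mapsto\lambda_s^\star$ is smooth for $s>0$ and tends to $\lambda^\star$ as $s\to0$. It satisfies*
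$$\|\dot\lambda_s^\star\|_s\le\min\Big\{\frac{Cn^6\sqrt{L_s}}s,\ \frac{e^{CnL_s}}{\sqrt s}\Big\}.$$
*For $s\ge1$, we also have $\|\lambda_s^\star\|_s^2\le Cn^2L_s/s$.*

*Proof.* The map $T^s(\lambda)$ is smooth wherever the cavities are proper, and its values are states. Proposition 2, uniqueness and the implicit function theorem give smoothness of the path, with
$$\dot\lambda_s^\star=(I-DT^s)^{-1}\,\partial_sT^s.$$

Fix a site and its cavity $(y,t)$, and put $r=t+s$. Evaluate $U$ at $(r,y)$, so that $U'=f$, and let $\nu=r-r^2U''\in(0,r]$. By (1) and (F1),
$$|U^{(j)}|\le C\nu^{j/2}r^{-j}\qquad(j=3,4).$$
The tilted law of the smoothed site has mean and variance
$$m=y-tU',\qquad v=t-t^2U''=\frac{ts}r+\frac{t^2\nu}{r^2}.$$
The heat equation reads $\partial_rU=\frac12(U''-U'^2)$. At fixed cavity, it follows that
$$\partial_sm=-t\big(\tfrac12U'''-fU''\big),\qquad \partial_sv=-t^2\big(\tfrac12U''''-U''^2-fU'''\big).$$
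For the terms containing $U'''$ or $U''''$, use $v\ge t^2\nu/r^2$. For the others, use $0\le U''\le1/r$ and $v\ge ts/r$. Since $r\ge\max\{s,v\}$, we obtain
$$\frac{|\partial_sm|}{\sqrt v}+\frac{|\partial_sv|}v\le C\Big(\min\Big\{\frac1s,\frac1v\Big\}+\frac{|f|}{\sqrt s}\Big).$$
The squared norm of $\partial_sT_i^s$ is $(\partial_sm)^2/v+(\partial_sv)^2/(2v^2)$. Summing over the sites and applying Lemma 2 and $\|(I-DT^s)^{-1}\|\le Cn^5$ proves both speed bounds.

Next, $v\ge ts/r$ gives $\tau_i\le1/s$. Since $v_i\le1$, for $s\ge1$ we get
$$\|\lambda_s^\star\|_s^2=\sum_i\big(v_if_i^2+\tfrac12\tau_i^2v_i^2\big)\le Cn^2L_s/s.$$

It remains to treat the limit $s\to0$. For a fixed quadratic $g$, the derivative in $s$ of its variance under $q_{\lambda_s^\star}$ is the joint cumulant of $g$, $g$ and $\sum_i\dot\lambda^\star_{s,i}$. The $L^4$ and $L^2$ norms of Gaussian quadratics are comparable, so
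$$\Big|\frac d{ds}\ln\|\delta\|_s\Big|\le C\sqrt n\,\|\dot\lambda_s^\star\|_s\qquad(\delta\ne0).\tag{17}$$
The speed is integrable at $0$. The norms therefore stay uniformly equivalent, and $\lambda_s^\star$ converges. By continuity of (2), the limit is a fixed point of $T$, which equals $\lambda^\star$ by Theorem 1. ∎
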